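\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath, amsthm, amssymb, fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Mediation in unit-sphere games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a unit-sphere game, each player picks a real unit vector and payoffs are multilinear. This paper asks what a mediator can achieve in such a game. We first show that, with two players, the outcome $\E[xy^T]$ of any correlated equilibrium is a nonnegative combination of outcomes of pure Nash equilibria. The weights may sum to more than one, and mediation can multiply both players' best Nash payoffs by an arbitrarily large factor. Our main result is a rounding theorem. In a two-player game with at most $n$ actions per player, any distribution that resists \emph{linear} deviations can be turned into an exact correlated equilibrium with the same outcome, scaled down by a factor $O(\log n)$. If both payoff matrices are invertible with condition number at most $\kappa$, a factor $O(\log\log\kappa)$ also suffices. One semidefinite program therefore approximates the best correlated equilibrium for any bilinear objective within these factors. Both bounds are tight up to constants, even if only the players' payoffs are compared. For any fixed number of players greater than two, the tight factor is $\Theta(\sqrt n)$. These results allow strategies with negative coordinates. In two-player games with positive payoffs and nonnegative strategies, the Nash equilibrium is the only correlated equilibrium.
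\end{abstract}

\section{Introduction}

We start from two situations in which a mediator gives private advice. In both, the players choose real unit vectors $x$ and $y$, and receive $x^TAy$ and $y^TBx$ respectively.

\begin{example}
\label{ex:1}
{\em Advising two agencies.} Each of two agencies has two projects. They gain from acting alike, but they favor opposite projects. For a large number $t$, let
$$
A=\begin{pmatrix} t&0\\ 0&1/t\end{pmatrix},\qquad
B=\begin{pmatrix} 2/t&1\\ 1&2t\end{pmatrix}.
$$
In a Nash equilibrium, $x$ is an eigenvector of $AB$. Thus $x$ is proportional to $(t,\pm1)$ and $y$ to $(1,\pm t)$, and the payoffs are $(1,3)$ or $(1,1)$. Now let a mediator draw $x$ among the four unit eigenvectors of $A$ and $y$ among the four unit eigenvectors of $B$, with probability proportional to $\max(x^Ty,0)$. Given $x$, the mean of $y$ is a positive multiple of $x$, and vice versa. Both agencies are therefore willing to obey, and each earns more than $t/3$.
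\end{example}

\begin{example}
\label{ex:2}
{\em Aligning two signals.} Let $n\ge 8$ be a power of two, $H$ the orthogonal $n\times n$ Walsh--Hadamard matrix, and $D=\diag(1,n^4,n^8,\dots,n^{4(n-1)})$. Two stations choose signals of unit energy. The first weighs agreement by time slot, $A=D$, and the second by frequency, $B=HDH$. The mediator wants to maximize the alignment $\E[x^Ty]$. The recipe of Example~\ref{ex:1} is again obeyed, but its alignment is only $1/\sqrt n$. Recommending the same uniformly random signal to both stations would give alignment $1$. Neither station could then gain by applying a linear contraction to its recommendation, but both could gain by nonlinear deviations.
\end{example}

Both examples are {\em unit-sphere games}, as introduced by Tang and Zhang~\cite{TZ}. They set randomization aside, noting among other things that a lottery over unit vectors averages to a shorter vector. Example~\ref{ex:1} shows that {\em correlated} randomization can nevertheless be worth an unbounded factor. How much can a mediator achieve in general?

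We show that linear deviations determine the answer up to a factor $\Theta(\log n)$ for two players with $n$ actions (Theorems~\ref{thm:round} and~\ref{thm:lower}), and up to a factor $\Theta(\sqrt n)$ for any larger fixed number of players (Theorems~\ref{thm:multi-up} and~\ref{thm:multi-low}). In Example~\ref{ex:2}, the best alignment turns out to be $\Theta(1/\log n)$.

\section{Mediated unit-sphere games}

Until Section~\ref{sec:multi} there are two players. A {\em unit-sphere game (USG)} $A\times B$ is given by real matrices $A\in\R^{m\times n}$ and $B\in\R^{n\times m}$. Strategies are unit vectors $x\in\R^m$ and $y\in\R^n$, and the utilities are $x^TAy$ and $y^TBx$. Coordinates are called {\em actions}. A {\em Nash equilibrium (NE)} is always pure. It is a profile with $Ay\in\R_+x$ and $Bx\in\R_+y$, where $\R_+=[0,\infty)$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. The notation $M\succeq0$ means that $M$ is {\em symmetric} and positive semidefinite.

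\begin{definition}
Let $(x,y)$ be a random pair of strategies.
\begin{itemize}
\item Its {\em outcome} is the matrix $C=\E[xy^T]$.
\item It is a {\em correlated equilibrium (CE)} if
\begin{equation}
\label{eq:ce}
\E[(\phi(x)-x)^TAy]\le0\quad\text{and}\quad \E[(\psi(y)-y)^TBx]\le0
\end{equation}
for all Borel maps $\phi,\psi$ of the respective spheres to themselves.
\item It is a {\em linear correlated equilibrium (LCE)} if \eqref{eq:ce} holds for all linear maps $\phi,\psi$ of norm at most one.\footnote{The definition in~\cite{DFFPS} allows affine self-maps of the unit ball. This gives the same outcomes: the linear part of such a map has norm at most one, and multiplying $x$ and $y$ by a common random sign removes the effect of the constant part.}
\end{itemize}
The sets of CE outcomes and LCE outcomes are denoted by $\cC$ and $\cL$. The {\em gap} of the game is the infimum of all $K\ge1$ such that $\cL\subseteq K\cC$.
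\end{definition}

The outcome determines the expectation of every bilinear objective. In particular, the expected utilities are $u_1=\tr(AC^T)$ and $u_2=\tr(BC)$. By conditioning in \eqref{eq:ce}, a pair is a CE if and only if, almost surely,
\begin{equation}
\label{eq:cond}
A\,\E[y\mid x]\in\R_+x\quad\text{and}\quad B\,\E[x\mid y]\in\R_+y.
\end{equation}
Hence every CE is an LCE and has nonnegative payoffs. Two independent uniform vectors form a CE with outcome zero, which we call the {\em idle} CE. Existence is thus trivial, and the issue is which outcomes can be reached.

Correlated equilibrium is due to Aumann~\cite{Aumann}, and the value of mediation in finite games was studied in~\cite{AMT}. For polynomial games, Stein, Parrilo and Ozdaglar~\cite{SPO} give a convergent hierarchy of semidefinite relaxations of CE. Restricted deviations in convex games were studied in~\cite{GGM}. Daskalakis et al.~\cite{DFFPS} show that LCE can be computed and learned efficiently in general convex games; see~\cite{ADFGSZ} for the complexity of unrestricted CE beyond normal-form games.

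The closest earlier work is that of Arunachaleswaran et al.~\cite{ACMMSS}. They call an outcome a {\em profile CE} if, for each player separately, some distribution with that outcome is obeyed by that player. They prove that in polytope games a profile CE need not be implementable by a single mediator. In two-player USGs, profile CE and LCE have the same outcomes (see the remark after Lemma~\ref{lem:factor}), so our results give the exact order of this separation on spheres. We know of no earlier rounding of LCE to exact CE for these games.

Finally, the logarithm has a counterpart in Banach space theory, from which we borrow two ideas. Merging Gaussian vectors along a tree is modeled on the doubling argument of Enflo, Lindenstrauss and Pisier~\cite{ELP} for twisted sums of Hilbert spaces. The potential in our lower bound is a symmetric form of the map of Kalton and Peck~\cite{KP}. We prove the estimates that we need directly.

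\section{Correlated equilibria in USGs}

In this section, we describe $\cL$ explicitly and show that $\cL$, $\cC$ and the NE outcomes generate the same cone.

\subsection{Structure of CE in USGs}

\begin{lemma}
\label{lem:sdp}
For any USG,
$$
\cL=\{C\in\R^{m\times n}:\ \|C\|_*\le1,\ AC^T\succeq0,\ BC\succeq0\}.
$$
\end{lemma}
\begin{proof}
Every outcome has $\|C\|_*\le1$. Conversely, every such $C$ is an outcome: play each pair of singular vectors with probability equal to its singular value, and play the idle CE otherwise. A linear deviation $M$ gives player~1 the utility $\tr(M^TAC^T)$, whose maximum over $\|M\|\le1$ is $\|AC^T\|_*$. This equals $\tr(AC^T)$ exactly when $AC^T\succeq0$. The same argument applies to player~2.
\end{proof}

\begin{lemma}
\label{lem:factor}
Let $C\in\cL$ have rank $r\ge1$. There are matrices $X\in\R^{m\times r}$ and $Y\in\R^{n\times r}$ of rank $r$, and $r\times r$ matrices $\Sigma,P,Q\succeq0$, such that
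$$
C=XY^T,\qquad X^TX=Y^TY=\Sigma,\qquad \tr\Sigma\le1,\qquad AY=XP,\qquad BX=YQ.
$$
\end{lemma}
\begin{proof}
Take a thin singular value decomposition $C=V\Sigma W^T$, and set $X=V\Sigma^{1/2}$ and $Y=W\Sigma^{1/2}$. The matrix $AYX^T=AC^T\succeq 0$ equals its transpose, so its range lies in the range of $X$. Hence $AYX^T=XPX^T$ for some $P\succeq0$. Since $X^T$ has a right inverse, $AY=XP$. The matrix $Q$ is obtained in the same way from $BC=BXY^T$.
\end{proof}

If $z_1,\dots,z_r$ is an orthonormal eigenbasis of $P$, then $C=\sum_i(Xz_i)(Yz_i)^T$, with $AYz_i\in\R_+Xz_i$ and $\sum_i\|Xz_i\|\|Yz_i\|\le1$. After normalizing and adding the idle CE, we get a distribution with outcome $C$ that player~1 obeys. An eigenbasis of $Q$ does the same for player~2. So every LCE outcome is a profile CE, and the converse is immediate. The difficulty lies in serving both players with one distribution. Up to scale, this is always possible.

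\begin{theorem}
\label{thm:cone}
For a two-player USG and a matrix $C$ of rank $r\ge1$, the following are equivalent.
\begin{enumerate}
\item A positive multiple of $C$ lies in $\cC$.
\item A positive multiple of $C$ lies in $\cL$.
\item $C=\sum_{i=1}^r c_ix_iy_i^T$, where every $c_i>0$ and every $(x_i,y_i)$ is an NE.
\end{enumerate}
In particular, the game has an NE if and only if it has a CE with nonzero outcome.
\end{theorem}
\begin{proof}
A lottery over NEs is a CE, so 3 implies 1. We have seen that 1 implies 2.

Now let $C\in\cL$ and apply Lemma~\ref{lem:factor}. For invertible $G$, replacing $(X,Y)$ by $(XG,YG^{-T})$ preserves $C=XY^T$ and replaces $(P,Q)$ by $(G^{-1}PG^{-T},G^TQG)$. Such changes can make both $P$ and $Q$ diagonal, as is familiar from balanced realizations~\cite{ZDG}. Indeed, first bring $P$ to the form $\diag(I,0)$ and partition $Q$ accordingly. Since $Q\succeq0$, the equation $Q_{11}W=-Q_{12}$ has a solution. The matrix $G=\left(\begin{smallmatrix}I&W\\0&I\end{smallmatrix}\right)$ preserves $P$ and makes $Q$ block diagonal. An orthogonal change in each block finishes the diagonalization. The $i$-th columns of $X$ and $Y$, once normalized, now form an NE.
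\end{proof}

The theorem does not bound $\sum_ic_i$. In Example~\ref{ex:1}, the two NE outcomes nearly cancel each other, and the mediator implements a large multiple of their sum.

\subsection{Positive USGs}

A USG is {\em positive} if all entries of $A$ and $B$ are positive and strategies are required to be nonnegative. Such a game has a unique NE, given by the Perron vectors of $AB$ and $BA$~\cite{TZ}. Iterating best responses shows that a mediator can add nothing to it.

\begin{theorem}
The only CE of a two-player positive USG is its NE.
\end{theorem}
\begin{proof}
In a CE, $\E[y\mid x]$ is nonnegative and nonzero, so $x$ is a positive multiple of $A\,\E[y\mid x]$. If $y$ lies almost surely in a finitely generated cone $\mathcal K$, then so does $\E[y\mid x]$, and therefore $x\in A\mathcal K$. The same holds with the players exchanged. By induction, $x\in(AB)^t\R^m_+$ almost surely for every $t$. By the Perron--Frobenius theorem, the normalized columns of $(AB)^t$ converge to the unit Perron vector of $AB$. So $x$ equals this vector, and similarly for $y$.
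\end{proof}

From now on, strategies range over the whole sphere.

\section{Constructing CE via Gaussian rounding}

In this section, we turn any LCE into a CE at a logarithmic cost. We join a distribution that player~1 obeys to one that player~2 obeys by a short chain, along which the gains from any deviation telescope.

\subsection{Plans}

It is convenient to drop the normalization of vectors and probabilities. Extend deviations $\phi,\psi$ from the spheres to all vectors by $\phi(tx)=t\phi(x)$ and $\psi(ty)=t\psi(y)$ for $t\ge0$, and put
$$
\gamma_1(\xi,\eta)=(\phi(\xi)-\xi)^TA\eta,\qquad \gamma_2(\xi,\eta)=(\psi(\eta)-\eta)^TB\xi.
$$
The function $\gamma_1$ is linear in $\eta$, and it is nonpositive when $A\eta\in\R_+\xi$. Likewise, $\gamma_2$ is linear in $\xi$, and it is nonpositive when $B\xi\in\R_+\eta$.

\begin{definition}
A {\em plan} is a finite list of pairs $(\xi,\eta)$ of square-integrable random vectors in $\R^m\times\R^n$. Its {\em mass}, its {\em outcome} and its two {\em gains} are the sums over the list of $\E[\|\xi\|\|\eta\|]$, $\E[\xi\eta^T]$, $\E\gamma_1(\xi,\eta)$ and $\E\gamma_2(\xi,\eta)$ respectively.
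\end{definition}

\begin{lemma}
\label{lem:plan}
Suppose a plan has outcome $C$, mass at most $K$, and nonpositive gains for all $\phi,\psi$. Then $C/K\in\cC$.
\end{lemma}
\begin{proof}
Define a measure $\pi$ on pairs of strategies by
$$
\int f\,d\pi=\frac1K\sum\E\left[\|\xi\|\|\eta\|\,f\!\left(\frac{\xi}{\|\xi\|},\frac{\eta}{\|\eta\|}\right)\right],
$$
where the integrand is zero if $\xi=0$ or $\eta=0$. Its total mass is at most one. By homogeneity, its outcome is $C/K$ and it satisfies \eqref{eq:ce}. Give the remaining probability to the idle CE.
\end{proof}

\subsection{The rounding scheme}

Fix a nonzero $C\in\cL$, with $X,Y,\Sigma,P,Q$ as in Lemma~\ref{lem:factor}. For a subspace $F\subseteq\R^r$, let $\Pi_F$ be the orthogonal projection onto $F$. Let $g$ be a standard Gaussian vector in $\R^r$, and write
$$
g_F=\Pi_Fg,\qquad w(F)=\tr(\Sigma\Pi_F)=\E\|Xg_F\|^2=\E\|Yg_F\|^2.
$$
A {\em splitting} $\cD$ is a decomposition of $\R^r$ into mutually orthogonal nonzero subspaces, called its parts. For any splitting, $\sum_{F\in\cD}w(F)\le1$ and $\sum_{F\in\cD}X\Pi_FY^T=C$. Given $\phi$ and $\psi$, set
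$$
\Gamma_i(\cD)=\sum_{F\in\cD}\E\gamma_i(Xg_F,Yg_F),\qquad i=1,2.
$$
Two splittings are {\em adjacent} if one is obtained from the other by merging parts in groups of at most four. A splitting is {\em adapted to $P$} if every part $F$ is invariant under $P$ and the eigenvalues of $P|_F$ lie in $[p_F,4p_F]$ for some $p_F\ge0$.

\begin{lemma}
\label{lem:blocks}
There are plans, not depending on $\phi$ and $\psi$, with the following properties.
\begin{center}
\begin{tabular}{lcccc}
plan & mass & outcome & gain of player 1 & gain of player 2\\ \hline
link from $\cD$ to an adjacent $\cD'$ & $\le2$ & $C$ & $\Gamma_1(\cD)$ & $\Gamma_2(\cD')$\\
reversal at $\cD$ & $\le1$ & $-C$ & $-\Gamma_1(\cD)$ & $-\Gamma_2(\cD)$\\
start at $\cD$ adapted to $P$ & $\le2$ & $C$ & $\le0$ & $\Gamma_2(\cD)$\\
end at $\cD$ adapted to $Q$ & $\le2$ & $C$ & $\Gamma_1(\cD)$ & $\le0$
\end{tabular}
\end{center}
\end{lemma}
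\begin{proof}
{\em Link.} Suppose that $\cD$ is the finer splitting; the other case is symmetric. List the pairs $(Xg_F,Yg_{F'})$ with $F\in\cD$, $F'\in\cD'$ and $F\subseteq F'$. Since $\E[g_{F'}\mid g_F]=g_F$, the outcome is $C$ and the first gain is $\Gamma_1(\cD)$. Since $\sum_{F\subseteq F'}g_F=g_{F'}$ and $\gamma_2$ is linear in its first argument, the second gain is $\Gamma_2(\cD')$. By two applications of Cauchy--Schwarz, the mass is at most
$$
\sum_{F'}\sum_{F\subseteq F'}\sqrt{w(F)w(F')}\le\sum_{F'}2w(F')\le2.
$$

{\em Reversal.} List the pairs $(Xg_F,-Yg_F)$ for $F\in\cD$. The claims on the mass, the outcome and the first gain are immediate. Each pair has the same law as $(-Xg_F,Yg_F)$, which gives the second gain.

{\em Start.} List the pairs $(Xs_F,Yg_F)$ for $F\in\cD$, with $s_F$ defined as follows. If $p_F=0$, let $s_F=g_F$. Otherwise, let $s_F$ be $g_F$ plus an independent centered Gaussian vector in $F$ with covariance $P|_F/p_F-I$. In both cases $\E[s_F\mid g_F]=g_F$, so the outcome is $C$ and the second gain is $\Gamma_2(\cD)$. If $p_F=0$, then $AYg_F=XPg_F=0$. If $p_F>0$, then $\E[g_F\mid s_F]=p_F(P|_F)^{-1}s_F$, and so
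$$
A\,\E[Yg_F\mid s_F]=XP\,\E[g_F\mid s_F]=p_FXs_F.
$$
Hence the first gain is nonpositive. Finally, $\E\|Xs_F\|^2\le4w(F)$, so by Cauchy--Schwarz the mass is at most $2$.

{\em End.} Exchange the players in the previous construction.
\end{proof}

Let $\kappa$ be the larger of the condition numbers of $A$ and $B$, with $\kappa=\infty$ unless both are square and invertible. We can now prove the main result.

\begin{theorem}
\label{thm:round}
For any two-player USG, let
$$
N=\min\{m,\ n,\ 1+\lfloor\log_4\kappa\rfloor\},\qquad K=6\lceil\log_4N\rceil+5.
$$
Then $\cL/K\subseteq\cC\subseteq\cL$.
\end{theorem}
\begin{proof}
The idle CE gives $0\in\cC$, so let $C\in\cL$ be nonzero. We first find a splitting adapted to $P$ with at most $N$ parts. The eigenspaces of $P$ form an adapted splitting with at most $r\le\min\{m,n\}$ parts. Moreover, if $Pz=pz$, then $\|AYz\|=p\|Xz\|=p\|Yz\|$. So when $\kappa<\infty$, the eigenvalues of $P$ lie between the extreme singular values of $A$. They can then be grouped into at most $1+\lfloor\log_4\kappa\rfloor$ classes, each within a factor of four. The same applies to $Q$.

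Let $k=\lceil\log_4N\rceil$. Merging parts in groups of at most four, starting from both ends, gives a sequence of consecutively adjacent splittings
$$
\cD_0,\ \cD_1,\ \dots,\ \cD_k=\{\R^r\},\ \dots,\ \cD_{2k},
$$
with $\cD_0$ adapted to $P$ and $\cD_{2k}$ adapted to $Q$. Form one plan from
\begin{itemize}
\item the start at $\cD_0$ and the end at $\cD_{2k}$,
\item the links from $\cD_j$ to $\cD_{j+1}$ for $0\le j<2k$,
\item the reversals at $\cD_j$ for $0\le j\le2k$.
\end{itemize}
In the gain of player $i$, each $\Gamma_i(\cD_j)$ occurs once with each sign, and the one remaining term is nonpositive. The outcome is $(2k+2)C-(2k+1)C=C$. The mass is at most $2(2k+2)+(2k+1)=K$. Lemma~\ref{lem:plan} gives $C/K\in\cC$.
\end{proof}

\begin{corollary}
For any two-player USG and any $Z\in\R^{m\times n}$, let $v$ be the value of the semidefinite program
$$
\max\{\tr(Z^TC):\ \|C\|_*\le1,\ AC^T\succeq0,\ BC\succeq0\}.
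$$
Every CE has $\E[x^TZy]\le v$, and some CE has $\E[x^TZy]=v/K$.
\end{corollary}

Social welfare is the case $Z=A+B^T$.

The CE is easy to sample in real arithmetic, given spectral decompositions and Gaussian samples. For a pair in the plan, let $\sigma^2=\E\|\xi\|^2$ and $\tau^2=\E\|\eta\|^2$. Our mass estimates show that $\sum\sigma\tau\le K$. Pick a pair with probability $\sigma\tau/K$, and draw it with density
$$
q=\tfrac12\left(\|\xi\|^2/\sigma^2+\|\eta\|^2/\tau^2\right)
$$
relative to its law. Recommend the normalized vectors with probability $\|\xi\|\|\eta\|/(\sigma\tau q)\le1$, and play the idle CE in all other cases. Here $q$ is a positive semidefinite quadratic form of trace one in a standard Gaussian vector. To draw with density $q$, pass to its eigenbasis, choose one coordinate with probability equal to its eigenvalue, and replace it by a $\chi_3$ variable with a random sign.

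\section{Tightness of the rounding via Walsh games}

In this section, we show that Theorem~\ref{thm:round} is optimal up to a constant factor, even if the mediator only has to match the players' payoffs.

Let $n=2^d\ge8$, and index coordinates by $0,\dots,n-1$. Let $e_k$ be the standard basis vectors. The Walsh vectors $h_k$ are given by $h_k(j)=\chi_k(j)/\sqrt n$, where $\chi_k(j)=(-1)^{k\cdot j}$ and $k\cdot j$ is the inner product of the binary expansions. They are the columns of $H$. As in Example~\ref{ex:2}, put
$$
R=n^4,\qquad D=\diag(1,R,\dots,R^{n-1}),\qquad D'=HDH.
$$

\subsection{An entropy potential}

Let $b(s,t)=st\ln(s^2+t^2)$, with $b(0,0)=0$, and define
$$
\Phi(\xi,\eta)=\sum_jb(\xi_j,\eta_j).
$$
The next lemma says that $\Phi$ is almost linear in each argument, but behaves differently along the two bases. Part 1 is a form of the Kalton--Peck estimate~\cite{KP}. Part 4 is a commutator estimate of the Rochberg--Weiss type~\cite{RW}. We prove it using Paley's martingale description of Walsh partial sums~\cite{Paley} and an argument in the style of Burkholder~\cite{Burkholder}.

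\begin{lemma}
\label{lem:pot}
The following hold for $\xi,\eta$ in the unit ball of $\R^n$.
\begin{enumerate}
\item $|\Phi(\xi,\eta)-\sum_j\eta_j\xi_j\ln\xi_j^2|\le1$, where $0\ln0=0$. The same holds with $\xi$ and $\eta$ exchanged.
\item $\Phi$ is $3\sqrt n$-Lipschitz in each argument.
\item If the supports of $\xi$ and $\eta$ share at most one index, then $|\Phi(\xi,\eta)|\le1$.
\item If $\xi\in\spn(h_0,\dots,h_k)$ and $\eta\in\spn(h_k,\dots,h_{n-1})$, then $|\Phi(\xi,\eta)+\xi^T\eta\ln n|\le4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\ln(1+a^2)\le|a|$, we have $|b(s,t)-st\ln s^2|\le t^2$. This proves part 1.

The function $b(\cdot,0)$ vanishes. For $t\ne0$ and $q=s^2+t^2$,
$$
\partial_sb=t\ln q+\frac{2s^2t}{q},\qquad \partial_s^2b=\frac{2st}{q}\left(3-\frac{2s^2}{q}\right).
$$
Thus $|\partial_s^2b|\le3$ everywhere. Since $\sqrt q\,|\ln q|\le1$ for $0<q\le2$, we also have $|b|\le1$ and $|\partial_sb|\le3$ on $[-1,1]^2$. As $b$ is symmetric, parts 2 and 3 follow.

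For part 4, write $\xi=\sum_{l\le k}\alpha_lh_l$ and $\eta=\sum_{l\ge k}\beta_lh_l$. For a uniformly random index $j$, let
$$
U=\sqrt n\,\chi_k(j)\xi_j=\sum_{l\le k}\alpha_l\chi_{k\oplus l}(j),\qquad
V=\sqrt n\,\chi_k(j)\eta_j=\sum_{l\ge k}\beta_l\chi_{k\oplus l}(j),
$$
where $\oplus$ is digitwise addition modulo two. Then $\E U^2\le1$, $\E V^2\le1$, and
$$
\E\,b(U,V)=\Phi(\xi,\eta)+\xi^T\eta\ln n.
$$
Reveal the digits of $j$ from the least significant to the most significant. Let $U_i,V_i$ be the conditional means of $U,V$ after $i$ digits, so that $(U_0,V_0)=(\alpha_k,\beta_k)\in[-1,1]^2$.

For $l\ne k$, the term $\chi_{k\oplus l}$ contributes only to the increment at the highest position where $k$ and $l$ differ. The digit of $k$ at that position is $1$ if $l<k$, and $0$ if $l>k$. So $U_i$ moves only at positions where $k$ has digit $1$, and $V_i$ only at positions where $k$ has digit $0$. At each step, apply Taylor's formula in the one variable that can move. The first-order term has mean zero, and therefore
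$$
|\E\,b(U,V)-b(U_0,V_0)|\le\frac32\sum_{i=1}^d\E\left[(U_i-U_{i-1})^2+(V_i-V_{i-1})^2\right]\le3.
$$
Together with $|b(U_0,V_0)|\le1$, this proves part 4.
\end{proof}

We use the potential to bound the alignment of obedient players. The statement allows a small error, which we will need later.

\begin{lemma}
\label{lem:align}
Let $(x,y)$ be a random pair, and let $\xi=\xi(x)$ and $\eta=\eta(y)$ take values in the unit ball of $\R^n$. Put $\bar\eta=\E[\eta\mid x]$ and $\bar\xi=\E[\xi\mid y]$. Suppose that, almost surely, $D\bar\eta\in\R_+\xi$, and $D'\zeta\in\R_+\eta$ for some $\zeta$ with $\|\zeta-\bar\xi\|\le n^{-2}$. Then
$$
\E[\xi^T\eta]\le\frac{10}{\ln n}.
$$
\end{lemma}
\begin{proof}
Let $\rho=R^{-1/2}=n^{-2}$. We first record a fact about any equation $Dv=\lambda z$ with $\lambda\ge0$. Let $k$ be the least index with $\lambda\le R^{k+1/2}$, or $k=n-1$ if there is none. Then $|v_j|\le\rho|z_j|$ for $j>k$, and $|z_j|\le\rho|v_j|$ for $j<k$. So $v$ is within $\rho\|z\|$ of $\spn(e_0,\dots,e_k)$, and $z$ is within $\rho\|v\|$ of $\spn(e_k,\dots,e_{n-1})$.

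Apply this to $(v,z)=(\bar\eta,\xi)$, and project each vector onto its subspace. The projections stay in the unit ball, so parts 2 and 3 of Lemma~\ref{lem:pot} give
\begin{equation}
\label{eq:one}
\Phi(\xi,\bar\eta)\ge-1-6\sqrt n\rho.
\end{equation}
Next apply it, in the Walsh basis, to $(v,z)=(\zeta,\eta)$. Since $\|\zeta\|\le2$, there is a $k$ such that $\bar\xi$ is within $2\rho$ of $\spn(h_0,\dots,h_k)$ and $\eta$ is within $2\rho$ of $\spn(h_k,\dots,h_{n-1})$. The function in part 4 is $4\sqrt n$-Lipschitz in each argument, because $\ln n\le\sqrt n$. Hence
\begin{equation}
\label{eq:two}
\Phi(\bar\xi,\eta)+\bar\xi^T\eta\ln n\le4+16\sqrt n\rho.
\end{equation}
The expectation of $\sum_j\eta_j\xi_j\ln\xi_j^2$ does not change when $\eta$ is replaced by $\bar\eta$. By part 1, it follows that $|\E\Phi(\xi,\eta)-\E\Phi(\xi,\bar\eta)|\le2$. In the same way, $|\E\Phi(\xi,\eta)-\E\Phi(\bar\xi,\eta)|\le2$. Taking expectations in \eqref{eq:one} and \eqref{eq:two}, we obtain
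$$
\E[\xi^T\eta]\ln n=\E[\bar\xi^T\eta]\ln n\le9+22n^{-3/2}\le10. \qedhere
$$
\end{proof}

This settles Example~\ref{ex:2}. Every CE has alignment at most $10/\ln n$, while rounding $I/n\in\cL$ gives alignment $\Omega(1/\log n)$.

\subsection{From alignment to payoffs}

In Example~\ref{ex:2}, the players care mostly about a single direction each, so a bound on the alignment says little about their payoffs. We add $n$ actions per player, which force the diagonal blocks of every LCE outcome to be close to a common multiple of the identity. Let $L=R^n$ and $\delta=L^{-4}$. The {\em Walsh game} is the USG with
$$
A=\begin{pmatrix}\delta^{-2}I&0\\0&D\end{pmatrix},\qquad
B=\begin{pmatrix}2\delta^2I&\delta I\\ \delta I&D'\end{pmatrix}.
$$
The eigenvalues of $A$ lie in $[1,L^8]$. Those of $B$ lie in $[\delta^2/2,L]$, where the lower bound follows from $D'\succeq I$ and $2\delta st\le\frac32\delta^2s^2+\frac23t^2$. So both matrices are positive definite, and $\log\kappa=O(n\log n)$.

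\begin{lemma}
\label{lem:rigid}
Let $C$ be an LCE outcome of the Walsh game, with $n\times n$ blocks $C_{ij}$, and let $c=\tr(C_{11})/n$. Then $\|C_{22}-cI\|_F\le6/L$.
\end{lemma}
\begin{proof}
Every block has Frobenius norm at most one. Since $AC^T$ is symmetric, so is $S=C_{11}$, and
$$
C_{21}^T=\delta^2C_{12}D,\qquad C_{22}D=DC_{22}^T.
$$
Since $BC$ is symmetric,
$$
2\delta^2C_{12}+\delta C_{22}=\delta S+C_{21}^TD',\qquad
D'C_{22}-C_{22}^TD'=\delta(C_{12}^T-C_{12}).
$$
The two equations on the left give $C_{22}-S=\delta C_{12}(DD'-2I)$, so $\|C_{22}-S\|_F\le\delta L^2=L^{-2}$. The two equations on the right then give
$$
\|SD-DS\|_F\le2/L,\qquad \|SD'-D'S\|_F\le3/L.
$$
Let $S_1$ and $S_2$ be the diagonal parts of $S$ in the standard basis and in the Walsh basis. Any two eigenvalues of $D$ differ by at least one, so $\|S-S_1\|_F\le2/L$ and $\|S-S_2\|_F\le3/L$.

All entries of $H$ have modulus $n^{-1/2}$, so the diagonal part of $S_1$ in the Walsh basis is $cI$. Taking a diagonal part does not increase the Frobenius norm, and hence $\|S_2-cI\|_F\le2/L$. Altogether, $\|C_{22}-cI\|_F\le L^{-2}+3/L+2/L\le6/L$.
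\end{proof}

\begin{theorem}
\label{thm:lower}
Let $n\ge8$ be a power of two. The Walsh game, which has $2n$ actions per player, has an LCE with positive payoffs $(u_1^*,u_2^*)$ such that every CE satisfies
$$
u_1\le\frac{22}{\ln n}\,u_1^*\qquad\text{and}\qquad u_2\le\frac{22}{\ln n}\,u_2^*.
$$
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sdp}, $I/(2n)\in\cL$. Its payoffs are $u_1^*=\tr A/(2n)$ and $u_2^*=\tr B/(2n)$.

Take any CE, with outcome $C$, and split the strategies into halves, $x=(x',\xi)$ and $y=(y',\eta)$. In the notation of Lemma~\ref{lem:align}, the second halves of the conditions \eqref{eq:cond} read
$$
D\bar\eta\in\R_+\xi,\qquad D'\left(\bar\xi+\delta(D')^{-1}\E[x'\mid y]\right)\in\R_+\eta.
$$
Since $\delta\|(D')^{-1}\|\le n^{-2}$, that lemma gives $\tr C_{22}\le10/\ln n$. By Lemma~\ref{lem:rigid}, we get $c\le10/(n\ln n)+6/L$, and also
\begin{align*}
u_1&=\delta^{-2}nc+\tr(DC_{22})\le(c+6/L)\tr A,\\
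u_2&=2\delta^2nc+\delta\tr(C_{12}+C_{21})+\tr(D'C_{22})\le(c+7/L)\tr B.
\end{align*}
In the last step, the middle term is at most $2\delta\sqrt n\le1/L$, and $\tr B\ge1$. Finally, $13/L\le1/(n\ln n)$, so $c+7/L\le11/(n\ln n)$.
\end{proof}

\begin{corollary}
Let $n\ge2$ and $\kappa\ge4$. Among two-player USGs with at most $n$ actions per player and condition numbers at most $\kappa$, the supremum of the gap is $\Theta(\log\min\{n,\log_2\kappa\})$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:round}. Let $s=\min\{n,\log_2\kappa\}$. For large $s$, a Walsh game whose parameter is a power of two in $[\sqrt s,2\sqrt s]$ meets both restrictions, and its gap is $\Omega(\log s)$ by Theorem~\ref{thm:lower}. For bounded $s$, it suffices that every gap is at least one.
\end{proof}

\section{Multiplayer USGs}
\label{sec:multi}

\begin{definition}
In an $\ell$-player USG, player $i$ chooses a unit vector $x_i\in\R^{n_i}$ and receives $x_i^Tv_i$, where the vector $v_i$ is a multilinear function of the other $\ell-1$ strategies. The {\em outcome} of a random profile is $\E[x_1\otimes\dots\otimes x_\ell]$. CE, LCE and the gap are defined as before.
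\end{definition}

As in Lemma~\ref{lem:sdp}, a random profile is an LCE if and only if $P_i=\E[v_ix_i^T]\succeq0$ for all $i$. It is a CE if and only if $\E[v_i\mid x_i]\in\R_+x_i$ almost surely for all $i$.

A plan is now a list of bounded random tuples $(\xi_1,\dots,\xi_\ell)$. Its mass is $\sum\E\prod_i\|\xi_i\|$, and the gain of player $i$ from a deviation $\phi_i$ is $\sum\E[(\phi_i(\xi_i)-\xi_i)^Tv_i]$. Lemma~\ref{lem:plan} holds with the same proof.

\subsection{Rounding in multiplayer USGs}

The players' incentives can be repaired separately, and the costs of the repairs add.

\begin{theorem}
\label{thm:multi-up}
In any USG with $\ell\ge2$ players, $\cL/K\subseteq\cC$ for $K=\sum_{i=1}^\ell\sqrt{n_i}+\ell-1$.
\end{theorem}
\begin{proof}
Take an LCE with outcome $C$. Multiply the strategies by uniformly random signs with product one. This preserves the outcome, and hence the LCE property. So we may assume that the law of the profile is invariant under flipping any two signs. Fix deviations, and let $\Gamma_i$ be the gain of player $i$ under this law.

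The {\em reversal} is the profile with one sign flipped. Its law does not depend on whose sign is flipped. It therefore has mass one, outcome $-C$, and gain $-\Gamma_i$ for every $i$.

The {\em repair for $i$} lists, for each vector $e$ in an orthonormal eigenbasis of $P_i$, the profile with $x_i$ replaced by $(e^Tx_i)e$. Its mass is $\E\sum_e|e^Tx_i|\le\sqrt{n_i}$. By linearity, its outcome is $C$, and the gain of each player $j\ne i$ is $\Gamma_j$. For player $i$, fix $e$ with $P_ie=pe$, and let $t=e^Tx_i$. Then $\E[tv_i]=pe$, and $(t,v_i)$ has the same law as $(-t,-v_i)$. Hence
$$
\E[\phi_i(te)^Tv_i]=\tfrac12\E[(\phi_i(te)-\phi_i(-te))^Tv_i]
=\tfrac12(\phi_i(e)-\phi_i(-e))^T\E[tv_i]\le p=\E[te^Tv_i].
$$
So the gain of player $i$ is nonpositive.

Combine the $\ell$ repairs with $\ell-1$ copies of the reversal. The outcome is $C$, the mass is at most $K$, and the terms $\Gamma_i$ cancel. Lemma~\ref{lem:plan} completes the proof.
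\end{proof}

\subsection{Tightness with three or more players}

With a third player, the square root cannot be avoided. We use the following result from convex geometry.

\begin{lemma}
\label{lem:kashin}
(Kashin~\cite{Kashin}; see also~\cite[Lecture 4]{Ball}): There is an absolute constant $c_0>0$ such that, for every $n$, some orthogonal $n\times n$ matrix $U$ satisfies
$$
\|z\|_1+\|Uz\|_1\ge c_0\sqrt n\,\|z\|\qquad\text{for all } z\in\R^n.
$$
\end{lemma}

\begin{theorem}
\label{thm:multi-low}
For every $\ell\ge3$ and $n\ge1$, there is an $\ell$-player USG with $2n$ actions per player in which some LCE pays every player $1/2$, while every CE pays every player at most $2\sqrt2/(c_0\sqrt n)$.
\end{theorem}
\begin{proof}
Take $U$ from Lemma~\ref{lem:kashin}. The orthogonal projection onto $F=\{(z,Uz):z\in\R^n\}$ is
$$
\Pi=\frac12\begin{pmatrix}I&U^T\\U&I\end{pmatrix}.
$$
Every $f\in F$ satisfies $\|f\|\le\epsilon\|f\|_1$, where $\epsilon=\sqrt2/(c_0\sqrt n)$. Let $w$ be the coordinatewise product of $x_2,\dots,x_\ell$. It has at least two factors, so $\|w\|_1\le1$ by Cauchy--Schwarz. Give player~1 the utility $x_1^T(I-\Pi)w$, and every other player the utility $x_1^T(3\Pi-I)w$.

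Suppose that all players are recommended the same uniformly random standard basis vector. Then $P_1=(I-\Pi)/(2n)$. All diagonal entries of $3\Pi-I$ equal $1/2$, so $P_i=I/(4n)$ for $i\ge2$. This is an LCE, and each player receives $\tr P_i=1/2$.

Now take any CE, and let $\bar w=\E[w\mid x_1]$. Then $\|\bar w\|_1\le1$ and $(I-\Pi)\bar w=\lambda x_1$ for some $\lambda=\lambda(x_1)\ge0$.
\begin{itemize}
\item If $\lambda>0$, then $\Pi x_1=0$, and so $x_1^T\Pi\bar w=0$.
\item If $\lambda=0$, then $\bar w\in F$, and so $x_1^T\Pi\bar w\le\|\bar w\|\le\epsilon$.
\end{itemize}
For every $i\ge2$, the expected utilities thus satisfy $u_1+u_i=2\,\E[x_1^T\Pi\bar w]\le2\epsilon$. Payoffs in a CE are nonnegative, so each of them is at most $2\epsilon$.
\end{proof}

\begin{corollary}
For every fixed $\ell\ge3$, the supremum of the gap over $\ell$-player USGs with at most $n$ actions per player is $\Theta(\sqrt n)$.
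\end{corollary}

\end{document}
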